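\documentclass[10pt]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newcommand{\AP}{\mathit{AP}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Res}{\mathit{Res}}
\newcommand{\req}{\mathit{req}}
\newcommand{\dat}{\mathit{dat}}
\newcommand{\ask}{\mathit{ask}}
\newcommand{\sk}{\mathcal S}
\newcommand{\ts}{\mathcal T}
\newcommand{\imodels}{\models_{\mathrm{impl}}}
\newcommand{\dstep}[1]{\xrightarrow{#1}}
\newcommand{\pspace}{\textsc{Pspace}}

\begin{document}

\title{Characterizing the Skeletons of LTL Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The skeleton of a temporal specification is a transition system that marks each
output, after each input history, as true, false, or open. We ask which
three-valued transition systems arise in this way from specifications in
linear-time temporal logic (LTL), and we give a complete answer. A minimal
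skeleton has an LTL specification if and only if its \emph{determined part},
formed by the states without open outputs, is counter-free. The rest of the
skeleton may be arbitrary. The specification needs no additional propositions,
can be chosen to be a realizable safety property, and takes away an arbitrarily
small fraction of the freedom that the skeleton displays. The answer is the same
if skeletons summarize the implementations of a specification instead of its
traces. We also characterize the skeletons of invariants over a bounded time
window; they include all skeletons with an open output on every cycle. The first
characterization is \pspace-complete to decide, and the second can be decided in
polynomial time. The proofs rest on a code that transmits the state of a
skeleton through its open outputs to a reader who does not know which outputs
are open.
\end{abstract}

\section{Introduction}

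A specification rarely fixes every output of a reactive system. Finkbeiner and
Torfah~\cite{FT} introduced \emph{skeletons} to show the designer what has been
fixed. A skeleton reads the inputs and reports, for each output, whether the
specification forces it to be true, forces it to be false, or leaves it open.
A designer who dislikes the skeleton edits the formula and looks again.

This process can only succeed if the skeleton that the designer wants belongs to
\emph{some} formula. We therefore study the inverse of the synthesis problem:
given a skeleton, is there an LTL formula, over the same inputs and outputs,
whose skeleton it is?

Without open outputs the answer is classical. The formula must then define
exactly the traces of the skeleton, and LTL can do so precisely if these traces
can be recognized without modular counting. Open outputs change the problem.
A formula may correlate them, as long as each one can still take both values,
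and the skeleton does not show the correlation. Open outputs can thus serve as
memory. How much memory they provide is not obvious, because the state of the
skeleton decides when an output is open, and this state is the very thing that
has to be remembered.

Consider a server with inputs $\req$, $\dat$, $\ask$ and a single output $g$,
which is initially false. One step after $\ask$, the output must tell whether the
number of requests so far is odd. A request is a step with $\req$ and without
$\ask$. One step after a request, $g$ is as shown in Figure~\ref{fig:server}.
At all other times it is false. The skeleton $\sk_1$ has no LTL specification,
because a long series of requests leaves no trace of its parity. In $\sk_3$, a
specification can ask the server to signal the parity in its responses. In
$\sk_2$, the server can signal only after every other request, and the
environment can use $\dat$ to imitate the signal after the remaining ones. Here
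the server has to proceed differently: by contradicting $\dat$, it can refute
the hypothesis that the count is even. In a general skeleton there are many such
hypotheses, refuting one may support another, and the opportunities to refute a
given one may be arbitrarily far apart.

\begin{figure}[t]
\centering
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
 & after an odd request & after an even request & LTL specification\\
\midrule
$\sk_1$ & copy of $\dat$ & copy of $\dat$ & no\\
$\sk_2$ & open & copy of $\dat$ & yes\\
$\sk_3$ & open & open & yes\\
\bottomrule
\end{tabular}
\caption{The value of $g$ in three skeletons for a server. The copied bit is the
value of $\dat$ at the request. The states are the reachable pairs of a parity
and a label for $g$.}
\label{fig:server}
\end{figure}

We show that signaling and refuting together always suffice. A minimal skeleton
has an LTL specification unless it counts while \emph{all} of its outputs are
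determined and reveal nothing about the count (Theorem~\ref{thm:ltl}). For every
$\varepsilon>0$, the specification can be chosen such that any finite-state way
of filling in the open outputs becomes correct after an $\varepsilon$-fraction of
its choices is changed. This fails for $\varepsilon=0$. The same construction
identifies the skeletons that can be specified by an invariant over a bounded
window (Theorem~\ref{thm:window}). Both conditions are decidable
(Theorem~\ref{thm:complexity}).

\paragraph{Related Work.}
Finkbeiner and Torfah~\cite{FT} treat model checking and synthesis for a given
formula. We take only definitions from their paper, and we know of no earlier
work on the inverse problem. For skeletons without open outputs, our theorems
reduce to known ones: the correspondence between LTL, first-order logic and
counter-free automata~\cite{Sch,MP,Kamp,GPSS}, its complexity~\cite{CH}, and the
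pair-graph test for machines with finite memory~\cite{KJ}. That auxiliary
propositions let temporal logic count is also well known (cf.~\cite{Wolper}).
We have no such propositions at our disposal.

A specification for a skeleton selects a first-order definable part of a regular
relation without losing any input. This is close to uniformization. Lhote,
Michielini and Skrzypczak~\cite{LMS} show that no nonempty pseudovariety of
semigroups weaker than the regular languages uniformizes all of its own
relations. Our positive result uses a feature that general relations lack: the
transitions of a skeleton do not depend on how its outputs are chosen. Machines
with sets of permitted outputs are also used in synthesis tools, where the
freedom is spent on reducing the number of states~\cite{RSDP}.

Our use of recognizable marker words, separated by long blocks of data, is
borrowed from symbolic dynamics, in particular from Krieger's embedding
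theorem~\cite{Krieger} and its extension by MacDonald~\cite{MacDonald}. The
obstructions there also involve periodic behavior. The $\varepsilon$-statement
resembles Marcus's approximation of a sofic shift from the inside by shifts of
finite type~\cite{Marcus}. That approximation is free to discard input
sequences, and in those codes the encoder chooses where to write. Our encoder
has to answer every input sequence online, and the environment decides when it
may write.

\section{Preliminaries}

\paragraph{Traces and Transition Systems.}
Let $\AP$ be the disjoint union of finite sets $I$ of inputs and $O\neq\emptyset$
of outputs. A \emph{trace} is an infinite word over $2^\AP$. We write its letter
at position $t\ge 0$ as $(x_t,y_t)\in 2^I\times 2^O$. A \emph{transition system}
$(Q,q_0,\tau,o)$ has a finite set $Q$ of states, an initial state $q_0$, a
transition function $\tau\colon Q\times 2^I\to Q$, and a labeling $o$ of the
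states. The state reached from $q$ on an input word $u$ is $q\cdot u$. For a
system $\ts$ with labels in $2^O$ we put $\ts(u)=o(q_0\cdot u)$. Its traces are
those with $y_t=\ts(x_0\dots x_{t-1})$ for all $t$. It is an
\emph{implementation} of a formula $\varphi$ if all its traces satisfy $\varphi$.

\paragraph{Skeletons.}
A \emph{skeleton} $\sk=(Q,q_0,\tau,o)$ is a transition system with labels in
$\{\top,\bot,?\}^O$. We write $\Val(q)\subseteq 2^O$ for the set of valuations
obtained from $o(q)$ by replacing each $?$ with a truth value. A state $q$ is
\emph{determined} if $|\Val(q)|=1$, and \emph{open} otherwise. An
\emph{instantiation} of $\sk$ is a $2^O$-labeled system $\ts$, with any number of
states, such that $\ts(u)\in\Val(q_0\cdot u)$ for all $u$. The skeleton is
\emph{minimal} if all states are reachable and for all $p\ne q$ there is a $u$
with $o(p\cdot u)\ne o(q\cdot u)$. Moore minimization makes a skeleton minimal in
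polynomial time and preserves the map $u\mapsto o(q_0\cdot u)$.

\paragraph{Temporal and First-Order Logic.}
We use LTL with the operators $\bigcirc$ (next), $\mathcal U$ (until) and
$\square$ (always). A \emph{window specification} is a formula
$\psi_0\wedge\square\psi_1$ in which $\bigcirc$ is the only temporal operator of
$\psi_0$ and $\psi_1$. Its \emph{depth} is the nesting depth of $\bigcirc$.
First-order logic (FO) speaks about positions, their order and their letters.
A deterministic finite automaton is \emph{counter-free} if, whenever $w^c$ with
$c\ge1$ leads from a state to itself, so does $w$. We rely on three classical
facts; see~\cite{DG} for a survey.
\begin{description}
\item[(F1)] In a counter-free automaton, the set of words that lead from one
given state to another given state is FO-definable~\cite{Sch,MP}.
\item[(F2)] Every FO-definable set of traces is LTL-definable~\cite{Kamp,GPSS}.
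\item[(F3)] For every LTL formula $\varphi$ and all sufficiently large $K$, we
have $\alpha w^K\beta\models\varphi$ iff $\alpha w^{K+1}\beta\models\varphi$, for
all finite words $\alpha,w$ and all traces $\beta$.
\end{description}

\section{Definable Skeletons}

The \emph{summary} of a nonempty set $Y\subseteq 2^O$ maps an output to $\top$ if
it is true throughout $Y$, to $\bot$ if it is false throughout $Y$, and to $?$
otherwise. In particular, the summary of $\Val(q)$ is $o(q)$.

\begin{definition}[Skeleton of a Formula]\label{def:models}
We write $\sk\models\varphi$ if, for every input sequence $x$ and every $t$, the
set of the valuations $y_t$ in models of $\varphi$ with input $x$ is nonempty and
has the summary $o(q_0\cdot x_0\dots x_{t-1})$.

We write $\sk\imodels\varphi$ if, for every input word $u$, the set of the
valuations $\ts(u)$ for implementations $\ts$ of $\varphi$ is nonempty and has
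the summary $o(q_0\cdot u)$.
\end{definition}

The first relation spells out the condition $L(\sk)=\min(\varphi)$ of~\cite{FT}.
The second disregards models that no implementation can produce. For a fixed
formula the two differ. The formula $g\to\req$ has no skeleton in the first
sense, since the permitted first outputs depend on the first input. In the second
sense, $g$ is initially false and then open.

For a finite word $w=(x_0,y_0)\dots(x_{k-1},y_{k-1})$ we write $p\dstep{w}q$ if
\[
 q=p\cdot x_0\dots x_{k-1}
 \quad\text{and}\quad
 \Val(p\cdot x_0\dots x_{t-1})=\{y_t\}\ \text{ for all } t<k .
\]
This defines a partial deterministic automaton over $2^\AP$, the
\emph{determined part} of $\sk$. It can enter an open state but cannot leave one.

\begin{definition}[Determined Counter, Twin Cycles]
Let $p\neq p'$ be states and let $w$ be a nonempty word. They form a
\emph{determined counter} if $p\dstep{w}p'\dstep{w^{c-1}}p$ for some $c\ge2$.
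They form \emph{twin cycles} if $p\dstep{w}p$ and $p'\dstep{w}p'$.
\end{definition}

The skeletons of Figure~\ref{fig:server} are minimal, since $\ask$ reveals the
parity. In $\sk_1$, the letter $\{\req\}$ exchanges the states
$(\text{even},\bot)$ and $(\text{odd},\bot)$, which gives a determined counter.
In $\sk_2$ and $\sk_3$, every cycle that contains a request passes through an
open state. If $w$ contains no request, it preserves the parity, and the state
after $w$ depends only on the parity and the last letter. Hence these two
skeletons have no determined counter. All three have twin cycles on the letter
$\emptyset$.

Our specifications will match the skeleton in a stronger sense than
Definition~\ref{def:models} requires. Call $t$ an \emph{open position} of an
input sequence $x$ if $q_0\cdot x_0\dots x_{t-1}$ is open.

\begin{definition}[$\varepsilon$-Close]\label{def:close}
A set $L$ of traces, or a formula that defines it, is \emph{$\varepsilon$-close}
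to $\sk$ if the following holds for some integer $R\ge1$.
\begin{enumerate}
\item Every trace in $L$ has $y_t\in\Val(q_0\cdot x_0\dots x_{t-1})$ for all $t$.
\item For every instantiation $\ts_0$ of $\sk$ and every input word $u$ there is
a system $\ts$ with all traces in $L$ such that $\ts(u)=\ts_0(u)$ and, on every
input sequence, the outputs of $\ts$ and $\ts_0$ differ in at most
$\varepsilon R$ of any $R$ or fewer consecutive open positions.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:close}
If $\varphi$ is $\varepsilon$-close to $\sk$ for some $\varepsilon$, then
$\sk\models\varphi$ and $\sk\imodels\varphi$.
\end{lemma}
\begin{proof}
Let $u$ be an input word. By the first condition, only valuations in
$\Val(q_0\cdot u)$ occur after $u$ in models of $\varphi$. Each of them is
$\ts_0(u)$ for some instantiation $\ts_0$. By the second condition it is also
produced by an implementation, and thus by a model for every input sequence that
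extends $u$. So the sets in Definition~\ref{def:models} are equal to
$\Val(q_0\cdot u)$. \qed
\end{proof}

\section{Obstructions to Definability}

On a determined stretch of a skeleton, all models of a formula produce the same
letters. The formula therefore has no choice of outputs in which to store
anything.

\begin{lemma}\label{lem:necessary}
Let $\sk$ be minimal and let $\varphi$ be an LTL formula with
$\sk\models\varphi$ or $\sk\imodels\varphi$. Then $\sk$ has no determined
counter. If $\varphi$ is a window specification, then $\sk$ has no twin cycles.
\end{lemma}
\begin{proof}
For a finite word $\alpha$ let
$\varphi/\alpha=\{\beta\mid\alpha\beta\models\varphi\}$. For an input word $a$,
let $P(a)$ be the set of the words with input $a$ that are prefixes of models of
$\varphi$ (in the case $\models$) or of traces of implementations of $\varphi$
(in the case $\imodels$). Let $\Res(a)=\{\varphi/\alpha\mid\alpha\in P(a)\}$.
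This is a nonempty family of nonempty sets.

We first show that $\Res(a)$ determines the state $q_0\cdot a$. By minimality, it
suffices to recover $o(q_0\cdot ab)$ for every $b$. In the case $\models$, this
label is the summary of the outputs at position $|b|$ of the traces in
$\bigcup\Res(a)$ whose input is any fixed extension of $b$. In the case
$\imodels$, it is the summary of the values $\ts'(b)$, where $\ts'$ ranges over
the systems whose set of traces is contained in a member of $\Res(a)$. Indeed,
an implementation that has read $a$ continues as such a system. Conversely,
suppose that an implementation $\ts$ produces $\alpha$ on $a$ and that the traces
of $\ts'$ lie in $\varphi/\alpha$. The system that follows $\ts$, but switches to
$\ts'$ if the first $|a|$ inputs are $a$, is again an implementation.

Next, let $q_0\cdot a\dstep{w}q$ and let $u$ be the input of $w$. Then
\begin{equation}\label{eq:res}
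 \Res(au)=\{\varphi/\alpha w\mid \alpha\in P(a)\}\setminus\{\emptyset\}.
\end{equation}
The inclusion $\subseteq$ holds because the outputs along $u$ are determined, so
that every word in $P(au)$ has the form $\alpha w$ with $\alpha\in P(a)$. For
$\supseteq$, in the case $\models$ a word $\alpha w$ with
$\varphi/\alpha w\neq\emptyset$ is a prefix of a model. In the case $\imodels$,
an implementation that produces $\alpha$ on $a$ must produce $\alpha w$ on $au$.

Suppose that $p\dstep{w}p'\dstep{w^{c-1}}p$ is a determined counter. Let $u$ be
the input of $w$, let $q_0\cdot a=p$, and let $K$ be a large multiple of $c$.
By~(F3) and~\eqref{eq:res}, $\Res(au^K)=\Res(au^{K+1})$. These two words lead to
$p$ and $p'$, so $p=p'$, a contradiction.

Finally, let $\varphi=\psi_0\wedge\square\psi_1$ be a window specification, and
suppose that $p,p',w$ form twin cycles. After replacing $w$ by a power, $|w|$
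exceeds the depth of $\varphi$. In a trace $\alpha w\beta$, the truth of $\psi_0$
at position $0$ and of $\psi_1$ at the positions of $\alpha$ does not depend on
$\beta$. Thus $\varphi/\alpha w$ is either empty or equal to
$Z=\{\beta\mid w\beta\models\square\psi_1\}$. Let $u$ be the input of $w$, and
let $a,a'$ lead to $p,p'$. By~\eqref{eq:res}, $\Res(au)=\{Z\}=\Res(a'u)$, and
again $p=p'$. \qed
\end{proof}

\section{Specification of Skeletons}

We now show that there are no other obstructions. A formula cannot, in general,
follow the run of a skeleton from the beginning of a trace. It can, however,
guess the state at a recent position and follow the resulting run through a
bounded number of open states. We impose three rules on such runs. Two runs that
obey the rules for long enough must meet, so a wrong guess is either detected or
harmless. We then show that a system can make the true run obey the rules.

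Fix a skeleton $\sk=(Q,q_0,\tau,o)$, not necessarily minimal, with
$Q=\{1,\dots,n\}$. Fix an order on $O$ and an integer $r\ge1$, which will control
$\varepsilon$. We use the constants
\begin{gather*}
 e=2n+1,\qquad m=r+e+1,\qquad h=2m+2n+1,\qquad \ell=h(r+2),\\
 R=2\ell(e+1)+e,\qquad N=R+n,\qquad M=2NR .
\end{gather*}
The \emph{codeword} of a state $s$ is $c_s=1^m0^s1^m$. Note that
$|c_s|\le R\le M$.

\subsection{Threads}

Consider a trace and an interval $[i,j)$ of its positions. A \emph{thread} on
$[i,j)$ is a sequence of states $\rho=\rho_i\dots\rho_j$ with
\[
 y_t\in\Val(\rho_t)\quad\text{and}\quad\rho_{t+1}=\tau(\rho_t,x_t)
 \qquad\text{for all } t\in[i,j).
\]
A position $t\in[i,j)$ is \emph{open in $\rho$} if $\rho_t$ is open. Its
\emph{bit} is then the value in $y_t$ of the first output that $o(\rho_t)$ maps
to $?$. The \emph{message} of $\rho$ is the sequence of the bits at its open
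positions.

Let $\rho'$ be a second thread on the same interval. A position is \emph{active}
if it is open in $\rho$ or in $\rho'$. A position $t\in[i,j)$ is a \emph{chance
of $\rho$ against $\rho'$} if $\Val(\rho_t)\not\subseteq\Val(\rho'_t)$. At such a
position, $\rho$ permits an output that would have refuted $\rho'$. Since $y_t$
lies in both sets, every chance of $\rho$ is open in $\rho$. If $t$ is a chance
for neither thread, then $o(\rho_t)=o(\rho'_t)$. In that case $t$ is either open
in neither thread, or open in both with the same bit.

\begin{definition}[Compliant Thread]
A thread $\rho$ is a \emph{violation} if one of the following holds.
\begin{description}
\item[(V1)] There is a thread $\rho'$ on the same interval such that at most $M$
positions are active and $\rho$ has at least $N$ chances against $\rho'$.
\item[(V2)] The message of $\rho$ is a codeword $c_s$, and $\rho$ is not in state
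$s$ at the position of the first $0$.
\item[(V3)] The message of $\rho$ has length $R$ and has no codeword as a factor.
\end{description}
A thread is \emph{compliant} if none of its restrictions to subintervals,
including the whole interval, is a violation.
\end{definition}

The bound $M$ in (V1) is what will make the rule expressible. Without it, a
formula would have to follow $\rho'$ through arbitrarily many open states.

\begin{lemma}\label{lem:merge}
Two compliant threads on the same interval with at least $M$ active positions
end in the same state.
\end{lemma}
\begin{proof}
Restrict both threads to a subinterval with exactly $M$ active positions. By
(V1), each has at most $N-1$ chances against the other. Removing these positions
leaves at most $2N-1$ intervals. One of them has at least $R$ active positions,
because $(2N-1)(R-1)+2N-2<M$. On this interval the two threads have the same open
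positions and the same message, of length at least $R$. By (V3), the message
contains some $c_s$. By (V2), both threads are in state $s$ at the position of its
first $0$. They agree from there on, since $\tau$ is a function. \qed
\end{proof}

The \emph{main run} of a trace is the sequence of the states
$q_t=q_0\cdot x_0\dots x_{t-1}$. Let $L_r$ be the set of the traces whose main
run is a compliant thread on every interval $[0,j)$. A trace outside $L_r$ fails
this condition on a finite prefix, so $L_r$ is a safety language.

\subsection{Encoding the State}

A system that stays in $L_r$ has two competing tasks. It must transmit
codewords, and it must refute other threads. The second task cannot wait for the
first, because the environment may offer all chances against a thread in the
middle of codewords. We therefore let refutations interrupt the transmission,
and we keep them rare enough that they neither prevent nor forge a codeword.

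\begin{lemma}\label{lem:encoder}
The language $L_r$ is $(5/r)$-close to $\sk$.
\end{lemma}

\paragraph{Construction.}
Let an instantiation $\ts_0$ and an input word $u$ be given. The system $\ts$
simulates $\sk$ and $\ts_0$, and it recognizes when the input history is exactly
$u$. It divides the open positions of the main run into \emph{epochs} of $R$
consecutive open positions. It also maintains a \emph{watch list}, an initially
empty list of distinct states, and its place in a \emph{frame}
\[
 0^{n+1}\;1^m\,0^s\,1^m\;(0\,{*}^r)^h .
\]
The symbols of a frame are written at consecutive open positions. The number $s$
is the state of the main run at the first open position after the first block
$1^m$, so it is known in time. To write $0$ or $1$ means to output a valuation in
$\Val(q_t)$ with this bit. To write $*$ means to copy the output of $\ts_0$.

If $q_t$ is determined, $\ts$ outputs the only element of $\Val(q_t)$. Suppose
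that $q_t$ is open. If $t$ begins an epoch, $\ts$ first appends all missing
states to the end of the watch list. Then it follows the first rule that applies.
\begin{enumerate}
\item If the input history is $u$, output $\ts_0(u)$.
\item If the list contains a state $p$ with $\Val(q_t)\not\subseteq\Val(p)$, take
the first such $p$ and output an element of $\Val(q_t)\setminus\Val(p)$.
\item Write the next symbol of the current frame, starting a new frame if none is
in progress.
\end{enumerate}
A position where rule 1 or rule 2 is used is an \emph{interruption}. It causes
the frame in progress to be abandoned.

After every position $t$, open or not, $\ts$ updates the list. It deletes each
$p$ with $y_t\notin\Val(p)$, replaces each remaining $p$ by $\tau(p,x_t)$, and
keeps only the first copy of any repeated state. All of this needs finite memory,
and $y_t$ does not depend on $x_t$. Hence $\ts$ is a transition system.

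\begin{proof}
The first condition of Definition~\ref{def:close} is part of the definition of
$L_r$. For the second, note that $\ts(u)=\ts_0(u)$ and that $\ts$ is an
instantiation. On a trace of $\ts$, the main run is therefore a thread on every
interval.

Each use of rule 2 deletes an entry of the list. The list has at most $n$ entries
and grows only when an epoch begins, so the rule is used at most $n$ times per
epoch. Rule 1 is used at most once. Any $R$ or fewer consecutive open positions
meet at most two epochs, and thus contain at most $e$ interruptions. We now check
that no restriction of the main run is a violation.

\emph{(V1).} Let $\rho'$ be a thread on an interval $J$. At most $R-1$ open
positions of $J$ precede the first beginning of an epoch in $J$. If there is no
such beginning, $J$ has at most $R-1$ open positions and we are done. From that
beginning on, $\rho'_t$ is on the list at every $t\in J$, because
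$y_t\in\Val(\rho'_t)$. Its index in the list never increases. Consider a chance
$t$ of the main run against $\rho'$ in this part of $J$, at which rule 1 is not
used. Then rule 2 applies and selects $\rho'_t$ or an earlier entry. It does not
select $\rho'_t$, since $y_t\in\Val(\rho'_t)$. So an earlier entry is deleted and
the index decreases, which can happen at most $n-1$ times. Altogether there are
at most $(R-1)+1+(n-1)<N$ chances.

\emph{(V2).} Call a position a \emph{mark} if a symbol $1$ of a frame is written
there. Any $m$ consecutive ones in the message include a mark. Otherwise they
would all come from symbols $*$ and interruptions. The open position after an
interruption is another interruption or receives the leading $0$ of a frame. The
block would therefore consist of at most $r$ symbols $*$ followed by at most $e$
interruptions, but $r+e<m$.

Now let $1^m0^s1^m$ with $1\le s\le n$ occur in the message, and choose a mark in
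each of its blocks of ones. Exactly $s$ zeros lie between the two marks. If the
marks belonged to different frames, the $n+1$ leading zeros of the later frame
would lie between them. So they belong to the same frame, and the $s$ zeros are
the block between its two blocks of ones. By construction, the length of this
block is the state of the main run at its first position.

\emph{(V3).} The interruptions cut $R$ consecutive open positions into at most
$e+1$ gaps of total length at least $R-e=2\ell(e+1)$. Some gap has length at
least $2\ell$. A frame has length at most $h+h(r+1)=\ell$, so this gap contains a
complete frame, and hence a codeword.

Thus all traces of $\ts$ are in $L_r$. It remains to compare $\ts$ with $\ts_0$ on
$R$ or fewer consecutive open positions. The outputs can differ only at
interruptions and at frame symbols other than $*$. A frame has at most $2h$ such
symbols, and a complete frame has length at least $h(r+1)$. A gap of length $k$
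therefore meets at most $2+k/(h(r+1))$ frames. Summing over the at most $e+1$
gaps bounds the number of differences by
\[
 e+4h(e+1)+\frac{2R}{r+1}\;\le\;\frac Rr+\frac{2R}{r}+\frac{2R}{r}
 \;=\;\frac{5R}{r},
\]
where we used $R\ge 2h(r+2)(e+1)$. \qed
\end{proof}

\subsection{LTL Specifications}

So far we have assumed nothing about $\sk$. The absence of determined counters
is needed only to follow a thread from one open position to the next.

\begin{lemma}\label{lem:fo}
If $\sk$ has no determined counter, then $L_r$ is LTL-definable.
\end{lemma}

\paragraph{Construction.}
The determined part, completed with a sink state, is counter-free. By (F1) and
relativization, there are FO formulas $D_{p,q}(i,j)$ stating that $i\le j$ and
that the letters on $[i,j)$ form a word $w$ with $p\dstep{w}q$.

Consider a thread on $[i,j)$ from $p$ to $q$ whose open positions are
$t_1<\dots<t_k$, with open states $s_1,\dots,s_k$. Put $t_{k+1}=j$ and
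$s_{k+1}=q$. Such a thread exists if and only if
\[
 D_{p,s_1}(i,t_1)\;\wedge\;\bigwedge_{\nu=1}^{k}
 \Bigl(y_{t_\nu}\in\Val(s_\nu)\;\wedge\;
 D_{\tau(s_\nu,x_{t_\nu}),\,s_{\nu+1}}(t_\nu+1,t_{\nu+1})\Bigr),
\]
where the dependence on the letters at $t_\nu$ abbreviates a finite disjunction.
The state of the thread at any other position is defined by a formula $D$,
started just after the preceding open position, or at $i$ if there is none. Hence
FO can quantify over the threads with at most $M$ open positions, and it can
refer to their states and messages.

All threads mentioned in (V1)--(V3) have at most $M$ open positions, and all
counts are compared with constants. So FO can state that a thread with at most
$M$ open positions is compliant. There is also an FO formula $\mathit{Bad}_q(i)$
stating that some violation starts at position $i$ in state $q$.

Let $\mathit{At}_q(j)$ state that there is a compliant thread on some interval
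$[i,j)$ that ends in $q$ and
\begin{itemize}
\item has exactly $M$ open positions, or
\item has fewer than $M$ open positions and starts at $i=0$ in $q_0$.
\end{itemize}
We define the FO sentence
\[
 \Phi\;=\;\forall j\ \bigwedge_{q\in Q}\Bigl(\mathit{At}_q(j)\to
 \bigl(y_j\in\Val(q)\wedge\neg\mathit{Bad}_q(j)\bigr)\Bigr).
\]

\begin{proof}
By (F2), it suffices to show that $\Phi$ defines $L_r$. We claim that if the main
run is a compliant thread on $[0,j)$, then $\mathit{At}_q(j)$ holds exactly for
$q=q_j$. The main run, or its restriction to a final interval with exactly $M$
open positions, is a witness for $q_j$. Conversely, a witness of the second kind
is the main run. A witness of the first kind ends in $q_j$ by
Lemma~\ref{lem:merge}, applied to the witness and to the main run on the same
interval.

By the claim, every trace in $L_r$ satisfies $\Phi$. Now let a trace satisfy
$\Phi$. We show by induction on $j$ that its main run is a compliant thread on
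$[0,j)$. This holds for $j=0$, since a thread on an empty interval is not a
violation. If it holds for $j$, the claim gives $\mathit{At}_{q_i}(i)$ for all
$i\le j$. By $\Phi$, we have $y_j\in\Val(q_j)$, so the main run is a thread on
$[0,j+1)$. Also by $\Phi$, no violation starts in state $q_i$ at a position
$i\le j$, so this thread is compliant. \qed
\end{proof}

We can now answer the question from the introduction.

\begin{theorem}\label{thm:ltl}
For a minimal skeleton $\sk$ the following are equivalent.
\begin{enumerate}
\item $\sk\models\varphi$ for some LTL formula $\varphi$.
\item $\sk\imodels\varphi$ for some LTL formula $\varphi$.
\item $\sk$ has no determined counter.
\item For every $\varepsilon>0$, some LTL formula defines a safety language that
is $\varepsilon$-close to $\sk$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each of 1 and 2 implies 3 by Lemma~\ref{lem:necessary}. Statement 3 implies 4 by
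Lemmas~\ref{lem:encoder} and~\ref{lem:fo} with $r=\lceil5/\varepsilon\rceil$.
Statement 4 implies 1 and 2 by Lemma~\ref{lem:close}. \qed
\end{proof}

\begin{remark}
One cannot take $\varepsilon=0$. The instantiation of $\sk_2$ or $\sk_3$ that sets
every open output to false has the trace $\{\req\}^K\{\ask\}\{g\}\emptyset^\omega$
for every odd $K$. By (F3), an LTL formula that admits all these traces also
admits one with even $K$, which the skeleton forbids. So every LTL specification
of $\sk_2$ or $\sk_3$ rejects this instantiation.
\end{remark}

\subsection{Window Specifications}

If there are no twin cycles, long determined stretches also force threads to
meet. A bounded piece of the trace then identifies the state.

\begin{lemma}\label{lem:window}
If $\sk$ has no twin cycles, then some window specification of depth less than
$2Mn^2$ is $(5/r)$-close to $\sk$.
\end{lemma}

\paragraph{Construction.}
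Let $W=Mn^2$. The formula $\psi_0$ states that the main run is a compliant thread
on $[i,i+W)$ for all $i<W$. The formula $\psi_1$, evaluated at a position $i$,
states that whenever a compliant thread on $[i,i+W)$ ends in a state $q$, some
compliant thread on $[i+W,i+2W)$ starts in $q$. Whether a sequence of states is a
compliant thread depends only on the letters in its interval. Both statements are
therefore Boolean conditions on $2W$ consecutive letters, and they can be written
with $\bigcirc$ alone.

\begin{proof}
We first show that any two compliant threads on an interval of length $W$ end in
the same state. Otherwise they differ at every position, and by
Lemma~\ref{lem:merge} fewer than $M$ positions are active. Since
$(M-1)+M(n^2-1)<W$, there are $n^2$ consecutive inactive positions. Among the
$n^2+1$ pairs of states along them, some pair occurs twice. This gives twin
cycles, a contradiction.

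Let $L'$ be the set of the traces whose main run is a compliant thread on every
interval of length $W$. By the previous paragraph, these traces satisfy
$\psi_0\wedge\square\psi_1$. Conversely, on a model of this formula, $\psi_0$
gives the required property for the intervals starting at $i<W$, and $\psi_1$
carries it from $i$ to $i+W$. So the formula defines $L'$. This language meets the
first condition of Definition~\ref{def:close}, because the main run is a thread.
It meets the second by Lemma~\ref{lem:encoder}, because $L_r\subseteq L'$. \qed
\end{proof}

Lemma~\ref{lem:necessary} (twin cycles are an obstruction),
Lemma~\ref{lem:window} (the specification) and Lemma~\ref{lem:close} (its
skeleton is $\sk$) yield the second characterization. For the bound on the
depth, note that $r=1$ gives $R=O(n^2)$ and $M=O(n^4)$.

\begin{theorem}\label{thm:window}
A minimal skeleton with $n$ states is the skeleton of a window specification, in
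either sense of Definition~\ref{def:models}, if and only if it has no twin
cycles. In this case depth $O(n^6)$ suffices, and for every $\varepsilon\in(0,1]$
there is an $\varepsilon$-close window specification of depth polynomial in $n$
and $1/\varepsilon$.
\end{theorem}

Lemmas~\ref{lem:close} and~\ref{lem:window} do not use minimality. A skeleton
whose determined part has no cycle has no twin cycles, whatever its transition
function.

\begin{corollary}
If every cycle of $\sk$ passes through an open state, then $\sk\models\varphi$
and $\sk\imodels\varphi$ for some window specification $\varphi$.
\end{corollary}

\section{Deciding Definability}

Both characterizations can be tested on the transition table of a skeleton. The
relations of Definition~\ref{def:models} are invariant under minimization, so the
given skeleton need not be minimal.

\begin{theorem}\label{thm:complexity}
Deciding whether a given skeleton has an LTL specification is \pspace-complete,
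already for a single output. Whether it has a window specification can be decided
in polynomial time.
\end{theorem}
\begin{proof}
We first minimize the skeleton. To find a determined counter, guess $w$ letter by
letter, store the partial map on $Q$ given by $\dstep{w}$, and accept if this map
has a cycle of length at least two. This uses polynomial space, and the upper
bound follows from Theorem~\ref{thm:ltl} and Savitch's theorem.

Deciding whether a minimal deterministic finite automaton is counter-free is
\pspace-complete~\cite{CH}. Take such an automaton with at least two states.
Identify its alphabet $\Sigma$ with a proper subset of $2^I$, where
$|2^I|\le2|\Sigma|$, and label all its states with $\bot$. Add two sinks, labeled
$\top$ and $?$. The letters outside $\Sigma$ lead from accepting states to the
first sink and from rejecting states to the second. The resulting skeleton is
minimal. It has a determined counter exactly if the automaton is not
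counter-free, so Theorem~\ref{thm:ltl} gives the lower bound.

For window specifications, form the graph on the pairs $(p,p')$ of distinct
determined states with $o(p)=o(p')$. There is an edge from $(p,p')$ to
$(\tau(p,x),\tau(p',x))$ for each $x\in2^I$ for which the latter pair is a
vertex. The skeleton has twin cycles exactly if this graph has a cycle, and
Theorem~\ref{thm:window} applies. \qed
\end{proof}

\section{Conclusion}

The inability of LTL to count restricts only the determined part of a skeleton.
Wherever outputs are open, however sparsely and irregularly, they can carry the
state at an arbitrarily small cost in freedom. A designer can therefore test
whether a desired skeleton is attainable. If it is not, a determined counter
points to a cycle that has to be changed. The result also calls for care in
reading skeletons: in $\sk_2$ and $\sk_3$, the determined outputs can be
specified in LTL only by constraining the outputs that are displayed as open.

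We have not tried to make the formulas small. We also leave open the
corresponding problem for formulas without a skeleton, where the summary at a
position depends on current or future inputs.

\end{document}
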